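# Limits of the two models approach to biased positive-unlabeled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive and unlabelled learning, the chance that a positive example is labelled often depends on its features. The Two Models (TM) method of Furmańczyk, Mielniczuk, Rejchel and Teisseyre handles this in the double logistic model by fitting the propensity score on a thresholded estimate of the positive class. Its consistency was shown under assumptions on intermediate estimates, and the best threshold was left open. We prove that TM, run to convergence, is inconsistent for every choice of threshold, in every double logistic model whose features are integrable and not concentrated on a hyperplane. We then determine how small the bias can be made. Fix the propensity score and a smooth, positive, light-tailed feature density, and let the slope $r$ of the posterior grow. The least $L_1$ error of the posterior over all population fixed points has exact order $r^{-2}$, $r^{-3}$ or $r^{-4}$, and each case occurs. A threshold rule based on observable quantities has a fixed point attaining this order, whereas the original rule has error of order at least $r^{-1}$. Finally, we construct models with arbitrarily small Bayes error in which, for every threshold, converged TM asymptotically misclassifies nearly half of the population or more.

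## 1 Introduction

In positive unlabelled (PU) data, some positive observations ($Y=1$) carry a label ($S=1$). The other positives are mixed with the negatives in an unlabelled set ($S=0$). Disease registers and surveys with under-reporting are typical examples.

Elkan and Noto [8] treated the case in which every positive is labelled with the same probability (the SCAR assumption). When this probability depends on the features, it has to be estimated together with the posterior probability of $Y=1$. Expectation-Maximisation (EM) algorithms for this task were given in [1, 10]. Furmańczyk et al. [9] studied the double logistic model, in which both functions are logistic. They considered identifiability and joint maximum likelihood; see [13, 15] for later work.

The joint likelihood is not concave, so [9] also proposed the TM method. It alternates between two concave problems, one of which is solved on an estimate of the stratum $\{Y=1\}$ obtained by thresholding. Theorems 3 and 4 of [9] give consistency of each step provided its input is accurate enough. The choice of threshold, and estimation of the stratum in general, are singled out there for further study. The later JERM method [13] uses a more elaborate stratum. To our knowledge, it has not been decided whether either algorithm is consistent.

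This paper determines how far the thresholding approach can be taken. Firstly, for integrable features not concentrated on a hyperplane, no threshold makes converged TM consistent, even one chosen with knowledge of the true model (Theorem 1). The hypothesis of [9, Theorem 4] fails for all strata taken from a fixed VC class (Theorem 2). Nevertheless, when the features have a density, simple curved strata without bias exist (Theorem 3).

Secondly, we find the exact order of the smallest bias of population TM as the classes become separable, for a fixed propensity score and a smooth, positive, light-tailed density (Theorem 4). The original threshold misses this order by one to three powers of the slope (Theorem 5). A rule that balances the two kinds of stratum error has a locally attracting fixed point that attains it (Theorem 6). Thirdly, an example shows that the bias can ruin classification for all thresholds at once (Theorem 7).

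Section 2 fixes the notation and Section 3 gives the main bounds. Section 4 treats threshold rules, and Section 5 discusses related methods, including JERM. Section 6 contains the example and Section 7 concludes. The longer proofs are in the Appendix.

## 2 Background

Let $(X_i,Y_i,S_i)$, $i\le n$, be iid copies of $(X,Y,S)$, where $X\in\mathbb R^p$ and $S\le Y$ are binary. Only $(X_i,S_i)$ are observed. Put $\tilde x=(1,x^T)^T$, $\ell(u)=\log(1+\exp u)$ and $\sigma=\ell'$. For $\beta,\gamma\in\mathbb R^{p+1}$ let $y_\beta(x)=\sigma(\beta^T\tilde x)$ and $e_\gamma(x)=\sigma(\gamma^T\tilde x)$. We always assume the double logistic model
$$y(x):=P(Y=1\mid x)=y_{\beta^*}(x),\qquad e(x):=P(S=1\mid Y=1,x)=e_{\gamma^*}(x).\tag{1}$$
Then $s(x):=P(S=1\mid x)=y(x)e(x)$. Define
$$w_{\beta,\gamma}=\frac{y_\beta(1-e_\gamma)}{1-y_\beta e_\gamma}=\sigma\big(\beta^T\tilde x-\ell(\gamma^T\tilde x)\big),\tag{2}$$
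so that $w:=w_{\beta^*,\gamma^*}$ equals $P(Y=1\mid S=0,x)$. We omit the argument $X$ inside expectations. The approximation error used in [9] has the population form $AE(\beta)=E|y_\beta-y|$.

One iteration of TM maps $(\beta,\gamma)$ to $(\beta',\gamma')$ as follows.

1. **Model 1.** Obtain $\beta'$ by logistic regression with the fractional responses $S_i+(1-S_i)w_{\beta,\gamma}(X_i)$.
2. **Stratum.** Choose a threshold $t$ and put $A=\{x:\beta'^T\tilde x>t\}$.
3. **Model 2.** Obtain $\gamma'$ by logistic regression of $S_i$ on $X_i$ over $\{i:S_i=1\text{ or }X_i\in A\}$.

Our threshold is on the logit scale. In [9] it is the quantile of order $\alpha=\hat P(S=1)$ of the scores of the labelled observations. At convergence, both of the following vectors vanish:
$$G_n(\beta,\gamma)=\frac1n\sum_i\tilde X_i\{S_i+(1-S_i)w_{\beta,\gamma}(X_i)-y_\beta(X_i)\},$$
$$U_n(\gamma,A)=\frac1n\sum_i\tilde X_i\{S_i(1-e_\gamma(X_i))-(1-S_i)1_A(X_i)e_\gamma(X_i)\}.$$
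The vector $G_n$ is also the $\beta$-gradient of the joint log-likelihood. Let $G$ and $U$ be the expectations of $G_n$ and $U_n$. Direct substitution gives
$$G(\beta,\gamma)=E[\tilde X(1-w_{\beta,\gamma})(s-y_\beta e_\gamma)],\tag{3}$$
$$U(\gamma^*,A)=E[\tilde Xe\{y(1-e)1_{A^c}-(1-y)1_A\}]=E[\tilde Xe(1-s)(w-1_A)].\tag{4}$$

A *halfspace* is a set $A_\theta=\{x:\theta^T\tilde x>0\}$ with $|\theta|=1$. This includes $\emptyset$ and $\mathbb R^p$, so step 2 always produces a halfspace.

## 3 Lower bounds for estimation of posterior probability and propensity score function

We start with a weak assumption.

**(A)** $E|X|<\infty$, and the law of $X$ is not concentrated on an affine hyperplane.

One might hope to set the threshold so that the negatives admitted to the stratum compensate for the positives left out. The first lemma shows that there is a direction in which these errors add up.

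**Lemma 1.** *Under (A), for every unit vector $\theta$,*
$$-\theta^TU(\gamma^*,A_\theta)\ \ge\ E\big[y(1-y)e(1-e)|\theta^T\tilde X|\big]>0.$$

*Proof.* The function $\theta^T\tilde x$ is positive on $A_\theta$ and non-positive elsewhere. By (4), the left side equals
$$E\big[e|\theta^T\tilde X|\{y(1-e)1_{A_\theta^c}+(1-y)1_{A_\theta}\}\big].$$
The expression in braces is at least $y(1-y)(1-e)$. ∎

The second lemma shows that an error in the propensity score always reaches the posterior.

**Lemma 2.** *Under (A), $(\gamma-\gamma^*)^TG(\beta^*,\gamma)<0$ for all $\gamma\ne\gamma^*$.*

*Proof.* Since $y=s+(1-s)w$, we have $G(\beta^*,\gamma)=E[\tilde X(1-s)(w_{\beta^*,\gamma}-w)]$. By (2), $w_{\beta^*,\gamma}(x)$ is strictly decreasing in $\gamma^T\tilde x$. ∎

**Theorem 1 (Inconsistency for every threshold).** *Assume (A). There is $\kappa>0$, depending only on the law of $(X,Y,S)$, such that the following holds almost surely for all large $n$. For every halfspace $A$ and all $\beta,\gamma$,*
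$$|G_n(\beta,\gamma)|+|U_n(\gamma,A)|\le\kappa\quad\Longrightarrow\quad\min\{|\beta-\beta^*|,\ |\gamma-\gamma^*|,\ AE(\beta)\}\ge\kappa.$$

The result is uniform in $A$, so it covers every starting point and every data-dependent or oracle threshold. It includes SCAR data, and it allows the equations to be solved only approximately.

Theorem 1 does not contradict the results of [9], which are conditional. Put $K_i(\gamma)=S_i\gamma^T\tilde X_i-\ell(\gamma^T\tilde X_i)$. Theorem 4 of [9] assumes that predicted classes $\hat Y_i$ satisfy
$$\frac{\sum_i\hat Y_iK_i(\gamma)}{\sum_i\hat Y_i}-\frac{\sum_iY_iK_i(\gamma)}{\sum_iY_i}\to_P0\quad\text{for every }\gamma.\tag{5}$$
This condition turns out to fix the error rate of the predictions.

**Theorem 2.** *Assume (A). Let binary predictions $\hat Y_i\ge S_i$ be computed from the observed sample and, possibly, independent random numbers. If (5) holds, then*
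$$\frac1n\sum_iI(\hat Y_i\ne Y_i)\to_P2E[(1-s)w(1-w)].$$
*Moreover, (5) fails whenever $\hat Y_i=\max\{S_i,1_{A_n}(X_i)\}$ for data-dependent sets $A_n$ from a fixed (suitably measurable) VC class.*

The limit is the error of predicting each unlabelled observation by tossing a coin with success probability $w(X_i)$. The smallest possible error is $E[(1-s)\min(w,1-w)]$, which is strictly less unless $w=1/2$ almost surely. Thus (5) cannot be reached by making the classifier more accurate.

Condition (5) is, however, much stronger than Fisher consistency of Model 2, which requires only $U(\gamma^*,A)=0$.

**Theorem 3.** *Let $X$ have a density and $E|X|<\infty$, and let $g$ be real analytic on $\mathbb R^p$. There is $\lambda\in\mathbb R^{p+1}$ such that $A=\{g(x)+\lambda^T\tilde x>0\}$ satisfies $U(\gamma^*,A)=0$ if and only if $g$ is not affine.*

For example, $g(x)=-|x|^2$ shows that some ball is an unbiased stratum. This is an existence statement, as $\lambda$ depends on the true model. Among analytic scores, the affine ones used by TM are the only ones that admit no such correction.

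We now ask how small the bias of TM can be. A hard stratum should work best when the classes are nearly separable, so we study that limit.

**(B)** $X$ has a positive $C^\infty$ density $f$, and $f$ and each of its partial derivatives are $O(\exp(-K|x|))$ for every $K$.

Finite mixtures of non-degenerate normal laws satisfy (B). Since TM is affine equivariant, we may use coordinates $x=(z,v)\in\mathbb R\times\mathbb R^{p-1}$ in which
$$y(x)=\sigma(rz),\qquad e(x)=\sigma(\gamma_0^*+\gamma_z^*z+\gamma_v^{*T}v).\tag{6}$$
We keep $f$ and $\gamma^*$ fixed and let $r\to\infty$. The Bayes error is then of order $1/r$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $f$ and $\gamma^*$. We call the model *aligned* if $\gamma_v^*=0$, that is, if $e$ is constant on the class boundary. SCAR models and all models with $p=1$ are aligned.

A *population fixed point* is a triple $(\beta,\gamma,t)$, with $t\in[-\infty,\infty]$, such that $G(\beta,\gamma)=0$ and $U(\gamma,\{\beta^T\tilde x>t\})=0$. Let $\mathcal E(r)$ be the infimum of $AE(\beta)$ over all of them. This is the error left with unlimited data when an oracle chooses both the threshold and the fixed point.

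**Theorem 4 (Exact order of the least bias).** *Under (B) and (6), there is $k\in\{2,3,4\}$ such that*
$$\mathcal E(r)\asymp r^{-k}\qquad(r\to\infty).$$
*We have $k=2$ if and only if the model is not aligned. If it is aligned and $f(z,v)=f(z,-v)$, then $k=4$. The value $k=3$ occurs for some SCAR models with $p=2$.*

For normal features, the coordinates can be chosen so that $V$ is centred and independent of $Z$. Then $k=4$ if the slope of the propensity score is a multiple of that of the posterior, and $k=2$ otherwise.

## 4 Algorithms

### 4.1 TM with a quantile threshold

The quantile order of a population fixed point is $\alpha=P(\beta^T\tilde X\le t\mid S=1)$. Let $f_Z$ be the density of $Z$.

**Theorem 5.** *Assume (B) and (6), and let $r\to\infty$.*

*(i) For each fixed $\alpha_0>0$, all population fixed points with $\alpha\ge\alpha_0$ satisfy $AE\gtrsim1/r$, with a constant that may depend on $\alpha_0$. This covers the rule $\alpha=P(S=1)$ of [9].*

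*(ii) Let the model be aligned and put $c=\sigma(\gamma_0^*)$. For any population fixed points with $AE=o(r^{-2})$, the cut-off $\sigma(t)$ tends to the unique $\tau\in(0,1)$ satisfying*
$$\tau=(1-\tau)^{1-c},\qquad\text{and}\qquad\alpha\sim\frac{c\,f_Z(0)}{r\,P(S=1)}\log\frac1{1-\tau}.$$

The step function $I(z>0)$ also has $L_1$ error of order $1/r$. So, in order of magnitude, the original rule estimates $y$ no better than the 0–1 Bayes decision does.

Under SCAR, $P(S=1)=cP(Y=1)$. The expression for $\alpha$ in (ii) then increases with the label frequency $c$ and with the overlap $1/r$. Both tendencies were observed experimentally in [9].

### 4.2 BALANCED TM

The next rule uses only the law of $(X,S)$ and the current estimates. For $A=\{\beta^T\tilde x>t\}$ put
$$M^+=E[\tilde X(1-S)e_\gamma w_{\beta,\gamma}1_{A^c}],\qquad M^-=E[\tilde X(1-S)e_\gamma(1-w_{\beta,\gamma})1_A],$$
and $H=E[S(1-e_\gamma)\tilde X\tilde X^T]$. The two vectors estimate the contributions of omitted positives and of admitted negatives to Model 2. By Lemma 1 they cannot be equal at the true parameters. We require instead that they have the same length:
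$$M^{+T}H^{-1}M^+=M^{-T}H^{-1}M^-.\tag{7}$$

BALANCED TM changes only step 2. It evaluates (7) at $(\beta',\gamma)$ and takes the root $t$ nearest to the previous threshold.

**Theorem 6.** *Under (B) and (6), for all large $r$ the population version of BALANCED TM has a locally attracting fixed point with $AE\asymp\mathcal E(r)$.*

The same rule therefore attains the optimal order in all three cases of Theorem 4.

## 5 The related methods

The EM and LBE methods [1, 10] give an unlabelled observation the weight $w_{\beta,\gamma}$ where TM uses $1_A$. By (4), the true parameters solve their population equations. Our lower bounds do not apply to them, or to joint maximum likelihood.

JERM [13] maximises the joint likelihood in $\beta$ and fits $\gamma$ on a hard stratum. It calls an unlabelled observation a *spy* if it is the nearest neighbour of a labelled one. Its set $A_n$ consists of the spies and of all points at which $w_{\hat\beta,\hat\gamma}$ exceeds its minimum over the spies. The risk bounds in [13] concern the joint empirical risk minimiser. For the algorithm itself we have the following.

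**Corollary 1.** *Let $X$ have a positive density, let $E|X|<\infty$, and let $y$ be non-constant. Suppose JERM is run to convergence, in the sense that $G_n(\hat\beta,\hat\gamma)\to_P0$ and $U_n(\hat\gamma,A_n)\to_P0$. Then $\hat\beta$ does not converge in probability to $\beta^*$.*

Mielniczuk and Wawrzeńczyk [12] showed that the most accurate stratum is given by $y>1/(2-e)$. This differs from the best threshold for estimation. Under SCAR with $c=1/2$ their cut-off is $2/3$, while Theorem 5 gives $(\sqrt5-1)/2$.

That hard assignments can cause bias has long been known for mixtures [3]. Recent instances are given in [7, 17]. Matching aggregates of hard and soft labels is used in [4, 7], and (7) belongs to this family of ideas. Lemma 1 reflects the fact that halfspaces correspond to boundary points of a lift zonoid [11]. Theorem 3 is an existence argument of generalised Neyman–Pearson type [6]. The limit in Theorem 2 has the form of the nearest neighbour risk [5], and the conflict between accuracy and matching a distribution also appears in [2]. Our contribution is the impossibility result for all thresholds, the exact orders with a rule attaining them, and the example below.

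## 6 An example

Theorems 4–6 concern estimated probabilities under a fixed regular design. For other designs, the classifier itself can fail.

Fix $\rho\in(0,1/4)$ and put $a=\log((1-\rho)/\rho)>1$. Let $p=1$ and, for large $L$,
$$y(x)=\sigma(-a-2ax/L),\qquad e(x)=\sigma(x).$$
Let $X$ have mass $1/2-\rho$ at each of $-L$ and $0$, and mass $2\rho-1/L$ at $1$. The remaining mass $1/L$ is uniform on $(0,1)$. The Bayes error is at most $\rho$.

The values of $s$ on $(0,1)$ determine
$$1/s(x)-1=\exp(a+2ax/L)+\exp(-x)+\exp(a+(2a/L-1)x).$$
The three rates are distinct, and the last is half their sum. Hence the model is identifiable up to interchange. Also $|\beta^*|_1>|\gamma^*|_1$ and $X$ is bounded, so the joint likelihood has consistent local maximisers by [9, Theorem 2].

**Theorem 7.** *Fix $\rho$ and a sufficiently large $L$. Almost surely, for all large $n$, every $(\beta,\gamma,t)$ with*
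$$|G_n(\beta,\gamma)|+|U_n(\gamma,\{\beta^T\tilde x>t\})|\le1/L$$
*gives a classifier $I(y_\beta>1/2)$ whose error probability is at least $1/2-2\rho$.*

The example is deliberately extreme, since the positives at $-L$ are almost never labelled. It shows that a correct, identifiable model with small Bayes error is not enough to guarantee useful accuracy of TM.

## 7 Conclusions

Under (A), no choice of threshold turns the conditional results of [9] into consistency of converged TM. The threshold still matters. Under (B), in the nearly separable limit, balancing reduces the population error from order at least $r^{-1}$ to the best order any threshold allows.

Theorem 6 is a local, population-level result. It does not cover convergence from the naive starting point or finite-sample behaviour, and we report no experiments. Our asymptotic bounds are compatible with the good performance of TM at the sample sizes studied in [9]. Turning the curved strata of Theorem 3 into an algorithm is a natural next step.

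## Appendix: proofs

Since $|\sigma''|\le\sigma'$ and $\sigma'(u)\le\exp(-|u|)$, we have
$$\tfrac12\sigma'(u)\min(|h|,1)\le|\sigma(u+h)-\sigma(u)|\le|h|\exp(|h|-|u|).\tag{8}$$
We use the uniform strong law for families that are continuous in a compact parameter and have an integrable envelope, and for VC classes multiplied by a fixed bounded function [16, Chapter 19].

### A.1 Proofs of Theorem 1 and Corollary 1

Put $\omega_n(h)=n^{-1}\sum_i|\tilde X_i|\min(1,h|\tilde X_i|)$. Its almost sure limit $\omega(h)$ tends to $0$ as $h\to0$. By (2), for all $A,\beta,\gamma$,
$$|U_n(\gamma,A)-U_n(\gamma^*,A)|\le\omega_n(|\gamma-\gamma^*|),\qquad|G_n(\beta,\gamma)-G_n(\beta^*,\gamma)|\le2\omega_n(|\beta-\beta^*|).$$

The quantity $\theta^TU_n(\gamma^*,A_\theta)$ is the sample mean of
$$S(1-e)\theta^T\tilde X-(1-S)e(\theta^T\tilde X)_+,$$
which is continuous in $\theta$. By Lemma 1 and the uniform strong law, there is $a_1>0$ such that this mean is eventually at most $-3a_1$ for all unit $\theta$. Choose $h>0$ with $\omega(h)<a_1$. Then eventually $|U_n(\gamma,A)|\le a_1$ implies $|\gamma-\gamma^*|>h$ for every halfspace $A$.

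Write such a $\gamma$ as $\gamma^*+Ru$ with $|u|=1$ and $R>h$. By (2), each summand of $u^TG_n(\beta^*,\gamma^*+Ru)$ is non-increasing in $R$. By Lemma 2 and the uniform strong law, there is $a_2>0$ such that the value at $R=h$ is eventually at most $-4a_2$ for all $u$. Hence
$$\inf_{|\gamma-\gamma^*|\ge h}|G_n(\beta^*,\gamma)|\ge4a_2\quad\text{eventually}.\tag{9}$$
Choose $h'>0$ with $\omega(h')<a_2$. Then $|G_n(\beta,\gamma)|\le a_2$ implies $|\beta-\beta^*|>h'$. By (8),
$$AE(\beta)\ge\tfrac12\min_{|u|=1}E[y(1-y)\min(h'|u^T\tilde X|,1)]=:a_3>0.$$
Take $\kappa=\min(a_1,a_2,a_3,h,h')$. ∎

For the corollary, suppose that $\hat\beta\to_P\beta^*$. The argument for (9) works for every $h>0$, so $\hat\gamma\to_P\gamma^*$. Thus $w_{\hat\beta,\hat\gamma}\to w$ uniformly on compact sets, in probability. By (2), the logit of $w$ is concave and non-constant, so $\inf w=0$.

Every fixed open ball contains a spy with probability tending to one. Indeed, take $j$ disjoint balls inside it. Eventually each contains a sample point together with its nearest neighbour. Given the features, the events that such a point is labelled and its neighbour is not are independent across these balls. Their probabilities have a positive lower bound that does not depend on $j$, and $j$ is arbitrary.

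It follows that the minimum of $w_{\hat\beta,\hat\gamma}$ over the spies tends to $0$ in probability. So $A_n$ contains any fixed compact set with probability tending to one. As $E|X|<\infty$, we obtain $U_n(\hat\gamma,\mathbb R^p)\to_P0$. This contradicts Theorem 1. ∎

### A.2 Proof of Theorem 2

Assume (5), and let $\hat R_n(\gamma)$ be its first ratio. Every subsequence has a further subsequence along which, almost surely, $\hat R_n(\gamma)\to E[K_1(\gamma)\mid Y_1=1]$ for all rational $\gamma$. It suffices to work along such a subsequence.

These functions and their limit are concave and differentiable. Convergence on a dense set therefore implies convergence of the values and the gradients everywhere [14, Theorems 10.8 and 25.7]. Let $\mu_n$ be the empirical law of $\{X_i:\hat Y_i=1\}$. Differentiation in the intercept gives
$$\frac{\sum_iS_i}{\sum_i\hat Y_i}-\int\sigma(\gamma^T\tilde x)\,d\mu_n\to P(S=1\mid Y=1)-E[\sigma(\gamma^T\tilde X)\mid Y=1].$$
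Taking $\gamma=0$ shows that $n^{-1}\sum_i\hat Y_i\to P(Y=1)$. Consequently the integrals converge for every $\gamma$.

For $\gamma=(\gamma_0,u)$, the integral is the distribution function at $\gamma_0$ of $\Lambda-u^TX'$, where $X'\sim\mu_n$ and $\Lambda$ is an independent logistic variable. The characteristic function of $\Lambda$ has no zeros. By Lévy's theorem, $\mu_n$ converges weakly to $P_{X\mid Y=1}$. Since $y-s=(1-s)w$, every bounded continuous $\varphi$ satisfies
$$\frac1n\sum_i(\hat Y_i-S_i)\varphi(X_i)\to E[(1-s)w\varphi].\tag{10}$$

Given the observed sample and the random numbers, the $Y_i$ are independent. The error rate has conditional variance at most $1/n$ and conditional mean
$$\frac1n\sum_i\{(1-S_i)w(X_i)+(\hat Y_i-S_i)(1-2w(X_i))\}.$$
Applying (10) with $\varphi=1-2w$ proves the first claim.

For the second claim, fix a countable family of bounded continuous functions $\varphi$ that determines finite signed measures. Fix an outcome for which (10) and the uniform strong law over the VC class hold for all these $\varphi$. A VC class is totally bounded in $L_1(P_X)$. So, along a further subsequence, $1_{A_n}$ converges in $L_1(P_X)$ to an indicator $1_A$. Then (10) gives $E[(1-s)(1_A-w)\varphi]=0$ throughout the family. Thus $w=1_A$ almost surely, which contradicts $0<w<1$. ∎

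### A.3 Proof of Theorem 3

If $g$ is affine, then $A$ is a halfspace and Lemma 1 applies. Otherwise, $g+\lambda^T\tilde x$ is a non-zero analytic function for each $\lambda$, so its zero set has probability zero. The function
$$\Psi(\lambda)=E\big[e(1-s)\{(g+\lambda^T\tilde X)_+-g_+-w\lambda^T\tilde X\}\big]$$
is therefore finite, convex and differentiable. By (4),
$$\nabla\Psi(\lambda)=-U(\gamma^*,\{g+\lambda^T\tilde x>0\}).$$
For each unit $\theta$, dominated convergence and Lemma 1 give $\Psi(R\theta)/R\to-\theta^TU(\gamma^*,A_\theta)>0$ as $R\to\infty$. The closed convex set $\{\Psi\le0\}$ contains $0$ but no ray from $0$, so it is compact. Hence $\Psi$ has a minimiser, at which its gradient vanishes. ∎

### A.4 Proofs of Theorems 4–6

We magnify the neighbourhood of the class boundary. Put
$$\epsilon=1/r,\qquad\eta=z/\epsilon,\qquad\xi=(1,\eta,v^T)^T,\qquad D=\operatorname{diag}(1,\epsilon,1,\dots,1).$$
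Then $\tilde x=D\xi$, $y=\sigma(\eta)$ and $E\varphi=\epsilon\int\varphi\,d\nu_\epsilon$, where $d\nu_\epsilon=f(\epsilon\eta,v)\,d\eta\,dv$. Parametrise the estimates by
$$\beta^T\tilde x=\eta+b^T\xi,\qquad\gamma=\gamma^*+d,\qquad\delta=Dd=(d_0,\epsilon d_z,d_v).$$
Write $\hat y,\hat e,\hat w$ for $y_\beta,e_\gamma,w_{\beta,\gamma}$. When $|b|\le1/2$, the stratum is
$$A=\{\eta>T\},\qquad T=T(v)=\frac{t-b_0-b_v^Tv}{1+b_\eta}.$$
Throughout, $\epsilon$ is small and "the box" means $\{|\eta|\le1,|v|\le1\}$.

**Step 1: comparison of the errors.** Apply the lower bound in (8) on the box and the upper bound everywhere. This gives
$$AE\gtrsim\epsilon\min(|b|,1),\qquad AE\asymp\epsilon|b|\ \text{ if }|b|\le1/2.\tag{11}$$
Let $|b|\le1/2$. By (3), the equation $G=0$ reads $I_1+I_2=0$, where
$$I_1=\int\xi(1-\hat w)e(\hat y-y)\,d\nu_\epsilon,\qquad I_2=\int\xi(1-\hat w)\hat y(\hat e-e)\,d\nu_\epsilon.$$
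The integrands of $b^TI_1$ and $\delta^TI_2$ are non-negative. Since $1-\hat w\ge1-\hat y$, restriction to the box and (8) give
$$b^TI_1\gtrsim|b|^2,\qquad\delta^TI_2\gtrsim|\delta|\min(|\delta|,1).$$
Also $|I_1|\lesssim|b|$ by (8). If $|d|\le1$, then $|I_2|\lesssim|\delta|$, because
$$(1-\hat w)\hat y\le\frac{\hat y(1-\hat y)}{1-\hat e}\lesssim\exp(-|\eta|/4+C|v|).$$
Thus every fixed point with $|b|\le1/2$ satisfies
$$\min(|\delta|,1)\lesssim|b|,\qquad\text{and}\qquad|b|\asymp|\delta|\ \text{ if }|d|\le1.\tag{12}$$

**Step 2: a bound for all fixed points.** As $U(\gamma,A)=0$,
$$\Delta:=U(\gamma^*,A)=E[\tilde X\{s+(1-s)1_A\}(\hat e-e)].\tag{13}$$
Hence $|\Delta|\lesssim|d|$. Write $A=A_\theta$. Lemma 1, restricted to the box, gives $|\Delta|\gtrsim\epsilon|D\theta|\ge\epsilon^2$. Therefore
$$|d|\gtrsim\epsilon^2,\qquad|\delta|\gtrsim\epsilon^3.\tag{14}$$

**Step 3: if $\epsilon\to0$ and $AE=o(\epsilon)$ along a sequence of fixed points, then $b\to0$, $d\to0$ and $\epsilon t\to0$.** By (11) and (12), $b\to0$ and $\delta\to0$. Pass to a subsequence with $d_z\to\lambda$ and $\epsilon t\to z_*$ in $[-\infty,\infty]$. We must show that $\lambda=z_*=0$.

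First we show that $\lambda=\infty$ implies $z_*\le0$. The value $t=\infty$ is incompatible with $U=0$, and $t=-\infty$ needs no argument, so let $t$ be finite. Put $\zeta=\epsilon\beta^T\tilde x$. Multiplying $U=0$ by the coefficient vector of $\zeta-\epsilon t$ gives
$$E[(\zeta-\epsilon t)s(1-\hat e)]=E[(\zeta-\epsilon t)_+(1-s)\hat e]\ge0.$$
We have $\zeta\le2z_++\epsilon(1+|v|)$. For $z>0$ and large $d_z$, we also have $1-\hat e\lesssim\exp(-d_zz/2+C|v|)$. So $E[\zeta_+s(1-\hat e)]\lesssim d_z^{-2}+\epsilon$. The region $\{0<z<1/d_z,\ |v|\le1\}$ gives $E[s(1-\hat e)]\gtrsim1/d_z$. Hence $\epsilon t\le C(1/d_z+\epsilon d_z)\to0$, as required.

Now put $e_\infty=\sigma(\gamma^{*T}\tilde x+\lambda z)$, with values $0$ and $1$ when $\lambda$ is infinite. Dominated convergence in $U=0$ gives $E\psi=E[Z\psi]=0$, where
$$\psi=1_{z>0}\,e(1-e_\infty)-(1-1_{z>0}\,e)\,1_{z>z_*}\,e_\infty.$$

Suppose $z_*>0$, so that $\lambda<\infty$. Then $\psi=0$ for $z<0$, $\psi>0$ for $0<z<z_*$, and $\psi=e-e_\infty$ for $z>z_*$. The equation $E\psi=0$ forces $z_*<\infty$ and $\lambda>0$. But then $E[(Z-z_*)\psi]<0$, a contradiction.

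So $z_*\le0$. Now $\psi=-1_{z>z_*}e_\infty$ for $z<0$, and $\psi=e-e_\infty$ for $z>0$. If $\lambda>0$ then $E\psi<0$, and if $\lambda<0$ then $E[Z\psi]>0$. Thus $\lambda=0$, and $E\psi=0$ gives $z_*=0$.

Along such a sequence $E[s1_{A^c}]\to0$, while $P(S=1)\to E[e1_{Z>0}]>0$. Hence $\alpha\to0$. This proves Theorem 5(i).

**Step 4: fixed points with $AE=o(\epsilon^2)$.** Define
$$m^+=\int\tilde x\,e(1-e)f\big|_{z=0}\,dv,\qquad m^-=\int\tilde x\,ef\big|_{z=0}\,dv,\qquad m(t)=\ell(t)m^+-\ell(-t)m^-.$$
Both $m^+$ and $m^-$ have a positive first coordinate and zero $z$-coordinate.

Consider a sequence of fixed points with $AE=o(\epsilon^2)$. By Steps 1 and 3, $b$ and $\delta$ are $o(\epsilon)$ and $d\to0$. Also $N:=1+|t|$ satisfies $\epsilon N\to0$. Restricting the non-negative integrand of $d^T\Delta$ in (13) to $\{0<z<1,\ |v|\le1\}$ gives
$$|d|^2\lesssim d^T\Delta\le|\delta||\Delta|+|d||\Delta_z|.$$
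Together with $|\Delta|\lesssim|d|$, this yields
$$|\Delta|\lesssim|\delta|+|\Delta_z|.\tag{15}$$

By (4),
$$\Delta/\epsilon=\int\tilde x\,e\{y(1-e)1_{\eta\le T}-(1-y)1_{\eta>T}\}\,d\nu_\epsilon.$$
The factors $\tilde xe(1-e)f$ and $\tilde xef$ are Lipschitz in $z$ with constant $O(\exp(-|v|))$. Moreover,
$$\int|\eta|\{y1_{\eta\le T}+(1-y)1_{\eta>T}\}\,d\eta\lesssim1+T^2,\qquad|T-t|\lesssim|b|(N+|v|).$$
Setting $z=0$ in the two factors therefore changes $\Delta/\epsilon$ by $O(\epsilon N^2)=o(N)$. The remaining integrals in $\eta$ equal $\ell(T)$ and $\ell(-T)$. As $\ell$ is 1-Lipschitz, we get $\Delta/\epsilon=m(t)+o(N)$.

In particular $\Delta_z=o(\epsilon N)$, and (15) gives $m(t)=o(N)$. The first coordinate of $m(t)$ is of order $|t|$ in absolute value as $|t|\to\infty$. So $t$ is bounded, and each of its limit points is a zero of $m$.

At a zero of $m$ we have $m^+=(1-c')m^-$ for some $c'$. The first coordinates show that $c'\in(0,1)$. Equivalently,
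$$\int\tilde x\,e(e-c')f\big|_{z=0}\,dv=0.$$
On $z=0$, the difference $e-c'$ has the sign of the affine function $\gamma_0^*+\gamma_v^{*T}v-\sigma^{-1}(c')$. Multiplying by its coefficient vector shows that this function vanishes identically. Hence the model is aligned, and we have proved that
$$\mathcal E\gtrsim\epsilon^2\quad\text{if the model is not aligned}.\tag{16}$$

In an aligned model, $m^+=(1-c)m^-$ and
$$m(t)=(t-c\,\ell(t))\,m^-.\tag{17}$$
The scalar factor is strictly increasing and has one zero $t_*$, so $t\to t_*$. For $\tau=\sigma(t_*)$, the equation $t_*=c\,\ell(t_*)$ reads $\tau=(1-\tau)^{1-c}$. By dominated convergence, $E[s1_{A^c}]/\epsilon\to c\,\ell(t_*)f_Z(0)$. This proves Theorem 5(ii).

**Step 5: construction of the balanced fixed point.** The equation $G=0$ is equivalent to $F=0$, where
$$F=\int\xi(1-\hat w)(ye-\hat y\hat e)\,d\nu_\epsilon.$$
The other quantities can be written as
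$$U=E[\tilde X(e-\hat e)1_{Z>\epsilon T}]+\epsilon\int\tilde x\{ye(1-\hat e)1_{\eta\le T}-(1-y)e1_{\eta>T}\}\,d\nu_\epsilon,$$
$$M^+/\epsilon=\int_{\eta\le T}\tilde x(1-s)\hat e\hat w\,d\nu_\epsilon,\qquad M^-/\epsilon=\int_{\eta>T}\tilde x(1-s)\hat e(1-\hat w)\,d\nu_\epsilon,$$
$$H=E[\tilde X\tilde X^Te(1-\hat e)1_{Z>0}]+\epsilon\int\tilde x\tilde x^Te(1-\hat e)(y-1_{\eta>0})\,d\nu_\epsilon.$$

These formulas define $C^\infty$ functions of $(\epsilon,b,d,t)$ for bounded $t$ and $(\epsilon,b,d)$ in a two-sided neighbourhood of $0$. To see this, fix the moving limits by translating $\eta$ by $T(v)$, or $z$ by $\epsilon T(v)$. For $j\ge1$ we have $|\sigma^{(j)}|\le C_j\min(\sigma,1-\sigma)$. On each unbounded side in $\eta$, every term of a $\nu_\epsilon$-integrand contains an exponentially decaying factor among $y,\hat y,\hat w,1-y,1-\hat w$. By (2) and (B), each parameter derivative of the integrand times the density is thus $O(\exp(-|\eta|/8-|v|))$. For the two expectations, (B) supplies the domination directly.

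Define the positive definite matrices
$$H_0=E[\tilde X\tilde X^Te(1-e)1_{Z>0}],\qquad J=\int\xi\xi^T(1-w)e\,y(1-y)\,d\nu_0.$$
At $\epsilon=0$ the function $U$ does not depend on $b$ or $t$. At $\epsilon=0$, $b=d=0$ we have
$$F=U=0,\qquad\partial_bF=-J,\qquad\partial_dU=-H_0,\qquad\partial_\epsilon U=m(t),$$
$$H=H_0,\qquad M^\pm/\epsilon=\ell(\pm t)m^\pm.$$
There, equation (7) divided by $\epsilon^2$ becomes
$$\ell(t)^2m^{+T}H_0^{-1}m^+-\ell(-t)^2m^{-T}H_0^{-1}m^-=0.$$
The left side has positive derivative and exactly one zero $t_0$. In an aligned model $t_0=t_*$.

The Jacobian of $(F,U)$ in $(b,d)$ is block triangular and invertible. By the implicit function theorem, all solutions of $F=U=0$ near $(0,0,0,t_0)$ form a smooth surface $b(\epsilon,t),d(\epsilon,t)$. Both functions vanish at $\epsilon=0$, and
$$d(\epsilon,t)=\epsilon\,q(\epsilon,t),\qquad q\text{ smooth},\qquad q(0,t)=H_0^{-1}m(t).\tag{18}$$
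A second application gives a smooth solution $t^\circ(\epsilon)$ of (7) on this surface, with $t^\circ(0)=t_0$. We mark quantities at this fixed point by $\circ$.

The function $\delta^\circ(\epsilon)$ is smooth and vanishes at $0$. By (14), its order of vanishing is 1, 2 or 3. So (11) and (12) give
$$AE^\circ\asymp\epsilon|\delta^\circ|\asymp\epsilon^k\quad\text{for some }k\in\{2,3,4\}.$$
If the model is not aligned, (16) shows that $k=2$ and $\mathcal E\asymp AE^\circ$.

**Step 6: optimality in the aligned case.** Here $m(t_0)=0$. By (18) and (12), $d^\circ$ and $b^\circ$ are $O(\epsilon^2)$, so $k\ge3$.

Let $\bar U$ be the value of $U$ at $(\epsilon,0,0,t^\circ)$. By (4), it equals $M^+-M^-$ at that point. On the segment joining that point to the balanced fixed point,
$$\partial_bU=O(\epsilon),\qquad\partial_dU=-H_0+O(\epsilon),\qquad\partial_{(b,d)}M^\pm=O(\epsilon).$$
Consequently,
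$$\bar U=H_0d^\circ+O(\epsilon^3),\qquad(M^+-M^-)^\circ=H_0d^\circ+O(\epsilon^3).\tag{19}$$
Equation (7) says that $(M^++M^-)^TH^{-1}(M^+-M^-)=0$. We have $H^\circ=H_0+O(\epsilon)$ and $(M^++M^-)^\circ/\epsilon=2\ell(-t_0)m^-+O(\epsilon)$. Therefore
$$m^{-T}d^\circ=O(\epsilon^3).\tag{20}$$

Suppose that some sequence of fixed points has $AE=o(AE^\circ)$. By Steps 3 and 4, $(b,d,t)\to(0,0,t_0)$, so these points eventually lie on the surface. By (17) and (18),
$$d-d^\circ=\epsilon(t-t^\circ)\{(1-c\sigma(t_0))H_0^{-1}m^-+o(1)\}.$$
Now $m^{-T}H_0^{-1}m^->0$, and $m^-$ has zero $z$-coordinate. Using (20) and then (14), we obtain
$$|d-d^\circ|\lesssim|m^{-T}(d-d^\circ)|\lesssim|\delta|+\epsilon^3\lesssim|\delta|.$$
Thus $|\delta^\circ|\lesssim|\delta|$, and Step 1 gives $AE^\circ\lesssim AE$. This contradiction proves that $\mathcal E\asymp AE^\circ$.

**Step 7: the values 4 and 3.** Let the model be aligned and let $f$ be even in $v$. Changing the signs of $b_v$ and $d_v$ preserves the equations, so local uniqueness gives $d_v^\circ=0$. Only the first coordinate of $m^-$ is non-zero, so (20) gives $d_0^\circ=O(\epsilon^3)$. Hence $\delta^\circ=O(\epsilon^3)$ and $k=4$.

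Next let $p=2$ and $e\equiv c$. Let $f$ be an equal mixture of the standard normal density and a smooth density with compact support in $\{z>1,v>0\}$. Then (B) holds and $E[VZ1_{Z>0}]>0$. Since $f$ is even in $v$ for $|z|\le1$, (4) gives $\bar U_v=O(\exp(-1/\epsilon))$.

If $k$ were 4, then $d_0^\circ$ and $d_v^\circ$ would be $O(\epsilon^3)$. The $v$-coordinate of (19) would give
$$c(1-c)E[VZ1_{Z>0}]\,d_z^\circ=O(\epsilon^3).$$
Then $d^\circ=O(\epsilon^3)$, contrary to (14). So $k=3$, and Theorem 4 is proved.

**Step 8: local attraction.** In the population iteration, Model 1 finds $b'$ from
$$\int\xi\{\sigma(\eta+b'^T\xi)-\hat y\}\,d\nu_\epsilon=F(\epsilon,b,d).$$
Then $t$ is found from (7) at $(b',d)$, and $d'$ from $U(\epsilon,b',d',t)=0$. As in Step 5, each equation has a smooth, locally unique solution. For Models 1 and 2 this solution is the global maximiser, by strict concavity. For (7) it is the root nearest to any previous threshold sufficiently close to $t_0$.

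Put $J_1=\int\xi\xi^Ty(1-y)\,d\nu_0$, so that $0\prec J\prec J_1$. At $\epsilon=0$ we have $d'\equiv0$, and $\partial b'/\partial b=I-J_1^{-1}J$ at the origin. The Jacobian of $(b,d)\mapsto(b',d')$ there has spectral radius less than one. By continuity, the same holds at $(b^\circ,d^\circ)$ for small $\epsilon$. This completes the proof of Theorem 6. ∎

### A.5 Proof of Theorem 7

Write $\hat y,\hat e,\hat w$ as before, and let $A=\{\beta^T\tilde x>t\}$. For $x\in\{-L,0,1\}$ put
$$\phi_1(x)=P(X=x)(1-\hat w)(s-\hat y\hat e),\qquad\phi_2(x)=P(X=x)\{s(1-\hat e)-(1-s)1_A\hat e\}.$$
Observations in $(0,1)$ eventually contribute at most $2/L$ in norm to each of $G_n$ and $U_n$. The contributions of the three atoms converge uniformly in $(\beta,\gamma,t)$, since they are linear in six frequencies with bounded coefficients. For large $n$, the hypothesis therefore implies
$$\Big|\sum_x\tilde x\,\phi_j(x)\Big|\le4/L,\qquad j=1,2.\tag{21}$$

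It suffices to show that, for large $L$, (21) excludes $\hat y(-L)>1/2\ge\hat y(0)$. The classifier then disagrees with the Bayes rule at $-L$ or at $0$. Its error is at least $(1/2-\rho)(1-\rho)\ge1/2-2\rho$.

Suppose that both (21) and $\hat y(-L)>1/2\ge\hat y(0)$ hold along a sequence $L\to\infty$. Then $\hat y$ is decreasing. The second coordinate of (21) gives $\phi_j(1)=L\phi_j(-L)+o(1)$, so $\phi_j(-L)\to0$. Also $\phi_j(-L)\le s(-L)\le\exp(-L)$. Together with the first coordinate, this gives
$$\phi_j(0)+\phi_j(1)\to0,\qquad\limsup\phi_j(1)\le0\le\liminf\phi_j(0).\tag{22}$$
Note that $s(0)=\rho/2$ and $s(1)\to\rho\sigma(1)>s(0)$. After passing to a subsequence, there are two cases.

*Case $0\in A$.* We have $\phi_2(x)\ge P(X=x)(s-\hat e)$, with equality at $0$. By (22), $\hat e(0)\le s(0)+o(1)$ and $\hat e(1)\ge s(1)-o(1)$. So $\gamma$ has a negative intercept and a slope bounded below by a positive constant. Hence $\hat e(-L)$ is exponentially small in $L$, and $L\phi_1(-L)\to0$. It follows that $\phi_1(1)\to0$ and $\phi_1(0)\to0$. But $1-\hat w(0)\ge1/2$ and $s(0)-\hat y(0)\hat e(0)\ge s(0)/2-o(1)$, a contradiction.

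*Case $0\notin A$.* Then $1\notin A$, since $\hat y$ is decreasing. At both points $\phi_2=P(X=x)s(1-\hat e)\ge0$, so (22) gives $\hat e(0),\hat e(1)\to1$. As $\hat y\le1/2$ at these points, $\hat w\to0$ and $\phi_1=P(X=x)(s-\hat y)+o(1)$ there. By (22), $\hat y(1)\ge s(1)-o(1)$ and $\hat y(0)\le s(0)+o(1)$. This contradicts the fact that $\hat y$ is decreasing. ∎
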